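# Parallel Retrieval as Serial Dictatorship: the Ground State of Multitasking Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hebbian network whose patterns have a fraction $d$ of blank entries can recall them hierarchically, with amplitudes $(1-d)d^{\mu-1}$. This arrangement is usually introduced as an ansatz. We read the patterns as voters who may abstain, and ask which voting rule the network selects and how many voters it consults. For $d\le 1/2$, the excess energy of a state is, up to a constant factor, the frequency of its Condorcet paradoxes plus a sum of squares. It follows that the hierarchical state, which is the serial dictatorship of Arrow's theorem, is the unique ground state up to symmetry for every number $K$ of patterns. The threshold $1/2$ is sharp. For $d<1/2$ the minimum is quadratically stable, uniformly in $K$. After supervised or unsupervised learning from a data-set of entropy $\rho$, the equilibrium magnetizations at temperature $T$ then lie within $O(T+\sqrt\rho)$ of a hierarchy, at any sublinear load. Finally, in the storing setting, the number of non-zero equilibrium magnetizations is $\min\{K,\log(1/T)/\log(1/d)\}+O(1)$.

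## 1 Introduction

A memory that handles several items at once must decide how to share its neurons among them. In the multitasking network [2] the patterns have blank entries, so the recall of one pattern leaves some neurons free. A natural allocation is greedy: the first pattern takes all the neurons it addresses, the second takes what it can of the rest, and so on. Agliari, Alessandrelli, Barra and Ricci-Tersenghi [1] found this *hierarchical* organization also when the patterns are learnt from corrupted examples.

It is not evident that greed is optimal. Giving up a few neurons of the first pattern can benefit all the other patterns at once, and there may be arbitrarily many of these. The hierarchical state is described as the global minimum at low dilution in [1, 2, 4]. The support for this consists of self-consistency, local stability, comparisons with selected trial states and simulations [2–5], and the same ansatz has recently been used for three-state neurons [6]. In particular, the state is locally stable at zero temperature when $1-2d+d^K>0$ [4]. We know of no proof of global optimality for general $K$ on any interval of dilutions. As for the depth of the hierarchy, it was estimated heuristically in [4] that the $k$-th level melts at $T\approx(1-d)d^{k-1}$.

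Here we treat each neuron as a ballot, on which each pattern votes $+1$, votes $-1$ or abstains. *Which voting rule does the Hebbian cost function select, and how many voters does that rule consult?*

The hierarchical rule follows the first voter who does not abstain. Such serial dictatorships are known to arise in Arrow's theorem when indifference is allowed [11, 12]. Our starting point is Kalai's Fourier formula for the probability of a Condorcet paradox [7], which, like its developments in [8–10], concerns strict preferences. We introduce a law on preferences with ties for which that method evaluates the diluted Hebbian energy exactly. This law exists precisely when $d\le1/2$.

The paper is organized as follows. Section 2 presents the model in its storing and learning versions. Section 3 determines the ground state (Sec. 3.1), its stability under noise and learning (Sec. 3.2) and the number of retrieved patterns (Sec. 3.3). Section 4 contains the conclusions. Appendix A treats unequal dilutions, and Appendix B collects the longer proofs.

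## 2 Hierarchies in multitasking Hebbian networks

### 2.1 Neural configurations as voting rules

**Definition 1.** Let $0<d<1$ and $p=1-d$. The entries $\xi_i^\mu$ of the archetypes ($i\le N$, $\mu\le K$) are independent, and equal $0$ with probability $d$ and $\pm1$ with probability $p/2$ each. For $\sigma\in\{\pm1\}^N$, the Mattis magnetizations and the storing cost function are
$$m_\mu(\sigma)=\frac1N\sum_i\xi_i^\mu\sigma_i,\qquad H(\sigma)=-\frac N2\|m(\sigma)\|^2 .$$

Norms and distances are Euclidean. We write $\xi=(\xi_1,\dots,\xi_K)$ for the entries seen by a generic neuron.

**Definition 2.** A *rule* is a function $f:\{0,\pm1\}^K\to[-1,1]$, and its magnetization is $m(f)=\mathbb E[f(\xi)\xi]$. The *hierarchical rule* $f^*$ returns the first non-zero entry of its argument, with $f^*(0)=0$. Its magnetization satisfies
$$m^*_\mu=(1-d)d^{\mu-1},\qquad \|m^*\|^2=\frac{1-d}{1+d}\,(1-d^{2K}).$$
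We denote by $\mathcal O$ the orbit of $m^*$ under permutations and sign changes of the coordinates.

One should think of $f(x)$ as the mean activity of the neurons that see the entries $x$. Replacing $f$ by its odd part leaves $m(f)$ unchanged.

### 2.2 From archetypes to examples

**Definition 3** (following [1]). Each archetype generates $M$ examples $\eta^{\mu,\alpha}$ of quality $r\in(0,1]$, by flipping the sign of each entry independently with probability $(1-r)/2$. The data-set entropy is $\rho=(1-r^2)/(Mr^2)$, and
$$H^{\rm sup}=-\frac1{2N}\sum_\mu\Big(\frac1{Mr}\sum_{\alpha,i}\eta_i^{\mu,\alpha}\sigma_i\Big)^2,\qquad H^{\rm unsup}=-\frac1{2NMr^2}\sum_{\mu,\alpha}\Big(\sum_i\eta_i^{\mu,\alpha}\sigma_i\Big)^2 .$$
The Gibbs measure is $e^{-H/T}/\mathcal Z_N$. At $T=0$ it is uniform on the minimizers of $H$.

We omit the prefactor $1/[(1-d)(1+\rho)]$ of [1], which only rescales $T$. Storing is the case $M=r=1$.

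The two protocols can be handled together. Define the isometry $J:\mathbb R^K\to\mathbb R^{KM}$ by $(Ja)_{\mu,\alpha}=a_\mu/\sqrt M$, and write
$$\tilde\eta_i:=\Big(\frac{\eta_i^{\mu,\alpha}}{r\sqrt M}\Big)_{\mu,\alpha}=J\xi_i+W_i .$$
Given the archetypes, the entries of $W_i$ are independent and centered, with variances $\rho(\xi_i^\mu)^2$. Let $V=J\mathbb R^K$ in the supervised case and $V=\mathbb R^{KM}$ in the unsupervised case. Then $H=-\frac N2\|n(\sigma)\|^2$, where $n(\sigma)$ is the orthogonal projection of $\frac1N\sum_i\tilde\eta_i\sigma_i$ onto $V$.

**Definition 4.** Let $g_T(s)=T\log(2\cosh(s/T))$ and $g_0(s)=|s|$. For $b\in\mathbb R^{KM}$ and $a\in\mathbb R^K$, set
$$F(b)=\mathbb E\,g_T(b\cdot\tilde\eta)-\tfrac12\|b\|^2,\qquad F_T(a)=\mathbb E\,g_T(a\cdot\xi)-\tfrac12\|a\|^2 .$$
Thus $F_T$ is $F$ in the storing setting. Its global maximizers are the *equilibrium states*, called *ground states* when $T=0$.

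The terminology is justified by the usual low-storage variational principle (see [15] for the Hopfield model). Appendix B.1 proves the following version.

**Lemma 1.** *Fix $d,r,M$, $T\ge0$ and $\varepsilon>0$, and let $K=o(N)$. With probability tending to one:*

1. *$\|n(\sigma)-Jm(\sigma)\|\le\sqrt\rho+\varepsilon$ for all $\sigma$.*
2. *Outside a set of Gibbs measure $o(1)$, $n(\sigma)$ is within $\varepsilon$ of some $b\in V$ with $F(b)\ge\max_VF-4\varepsilon^2$.*

At zero temperature the two descriptions are linked by
$$F_0(a)=\max_f\Big[\tfrac12\|m(f)\|^2-\tfrac12\|a-m(f)\|^2\Big],\tag{1}$$
where the maximum is attained by $f(x)=\operatorname{sign}(a\cdot x)$. The ground states are therefore the vectors $m(f)$ of largest norm.

## 3 The equilibrium picture

### 3.1 From the cost function to the Condorcet paradox

A voter's ranking of three candidates, with ties allowed, is encoded by the outcomes $(x,y,z)\in\{0,\pm1\}^3$ of the three pairwise comparisons, taken in cyclic order. There are thirteen such rankings.

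**Definition 5.** For $d\le1/2$, a *random ranking* has the following law.

| $(x,y,z)$ | probability of each |
|---|---|
| $(0,0,0)$ | $d^2$ |
| the six permutations of $(1,-1,0)$ | $d(1-d)/2$ |
| the six non-constant elements of $\{\pm1\}^3$ | $(1-d)(1-2d)/6$ |

Take $K$ independent random rankings and collect their coordinates into vectors $\mathbf x,\mathbf y,\mathbf z$. For an odd rule $f$, set
$$\Pi(f)=\mathbb E\big[\,1+f(\mathbf x)f(\mathbf y)+f(\mathbf y)f(\mathbf z)+f(\mathbf z)f(\mathbf x)\,;\ (\mathbf x,\mathbf y,\mathbf z)\ne0\,\big].$$

The function $1+st+tu+us$ is affine in each variable. On $\{\pm1\}^3$ it equals $4$ if $s=t=u$ and $0$ otherwise. Hence $\Pi(f)\ge0$. If $f=\pm1$ away from the origin, $\Pi(f)$ is four times the probability that the collective preference is cyclic.

**Proposition 1.** *Let $0<d\le1/2$ and $\lambda=(1+d)/3$. For an odd rule $f$, put $\hat f(A)=\mathbb E[f\prod_{\mu\in A}(\xi_\mu/\sqrt p)]$. Then*
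$$\frac{1+d}{1-d}\Big(\|m^*\|^2-\|m(f)\|^2\Big)=\Pi(f)+3\sum_{|A|\ge3}\lambda^{|A|}\hat f(A)^2 .\tag{2}$$

*Proof.* The law of $(x,y,z)$ is invariant under permutations and under a global sign change. The table gives
$$\mathbb P(x=0)=d,\qquad \mathbb P(x=y=0)=d^2,\qquad \mathbb E[xy]=-dp-\frac{p(1-2d)}3=-\lambda p .$$
So each of $\mathbf x,\mathbf y,\mathbf z$ is distributed as $\xi$, and
$$\mathbb E[y\mid x]=-\lambda x,\qquad \mathbb E[y^2-p\mid x]=0 .$$
Expand $f$ in tensor products of the orthonormal basis $1,\ x/\sqrt p,\ (x^2-p)/\sqrt{pd}$. Conditional expectation annihilates every product containing the third function, and $\hat f(A)=0$ for even $|A|$. Therefore
$$\mathbb E[f(\mathbf x)f(\mathbf y)]=-\frac\lambda p\|m(f)\|^2-\sum_{|A|\ge3}\lambda^{|A|}\hat f(A)^2 .$$
Since $f(0)=0$, we also have $1+3\mathbb E[f(\mathbf x)f(\mathbf y)]=d^{2K}+\Pi(f)$. These two relations give (2). ∎

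**Theorem 1.** *If $0<d\le1/2$, the set of ground states is exactly $\mathcal O$, for every $K$. If $d>1/2$, then $m^*$ is not a ground state for any sufficiently large $K$.*

*Proof.* For $d\le1/2$, identity (2) gives $\|m(f)\|\le\|m^*\|$ for every rule. For $d<1/2$, uniqueness follows from Theorem 2 below, whose proof does not use the present theorem.

Let $d=1/2$. A ground state $m$ is a point of largest norm in the polytope $\{m(f)\}$, hence a vertex. So $m=m(f)$ with $f(x)=\operatorname{sign}(a\cdot x)$, where $a\cdot x\neq0$ for all non-zero $x\in\{0,\pm1\}^K$. Write $\xi=(\tau-\tau')/2$, with $\tau,\tau'$ independent and uniform on $\{\pm1\}^K$, and let $R(\tau)=\mathbb E[f(\xi)\mid\tau]$.

If $j$ is the number of $\tau'$ with $a\cdot\tau'<a\cdot\tau$, then $R(\tau)=2^{-K}(2j+1)-1$. Each $j\in\{0,\dots,2^K-1\}$ occurs exactly once.

On the other hand, (2) forces $\hat f(A)=0$ for $|A|\ge3$. Since $\mathbb E[\xi_\mu\mid\tau]=\tau_\mu/2$ and $\mathbb E[\xi_\mu^2-p\mid\tau]=0$, we get $R(\tau)=m\cdot\tau$. The subset sums of the numbers $2^K|m_\mu|$ are thus $0,1,\dots,2^K-1$, each occurring once. Inductively, these numbers are $1,2,\dots,2^{K-1}$, so $m\in\mathcal O$.

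Finally, for any $d$, reverse the value of $f^*$ at the two points $\pm(1,-1,\dots,-1)$. This changes $\|m\|^2$ by
$$8(p/2)^K\big[\,2K(p/2)^K-(1-2d+d^K)\,\big],\tag{3}$$
which is positive when $d>1/2$ and $K$ is large. ∎

**Remark 1.** Local stability does not imply global optimality in this model. For $K=3$, the hierarchical state is locally stable up to $d\approx0.618$. However, (3) is already positive for $d>(1+2\sqrt2)/7\approx0.547$.

Since $\mathbb E|a\cdot\xi|=\max_f a\cdot m(f)$, Theorem 1 is also a sharp inequality of Khinchin type.

**Corollary 1.** *For $0<d\le1/2$ and $a\in\mathbb R^K$,*
$$\mathbb E|a\cdot\xi|\le\sqrt{\frac{1-d^{2K}}{1+d}}\ \big(\mathbb E(a\cdot\xi)^2\big)^{1/2},$$
*with equality exactly for the multiples of the elements of $\mathcal O$.*

Sharp bounds in the opposite direction are studied in [13]. At the endpoint $d=1/2$, the inequality is a finite form of the classical bound on Gini's mean difference in terms of the standard deviation [14].

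### 3.2 Uniform stability: noise and learning

From here on, except in Appendix A, we assume $0<d<1/2$. The positive constants $c,C$ depend only on $d$ and may change from line to line.

The smallest local field in the hierarchical state is exponentially small in $K$. Nevertheless, the minimum does not flatten as patterns are added.

**Theorem 2.** *For every $K$ and every $a\in\mathbb R^K$,*
$$F_0(a)\le\tfrac12\|m^*\|^2-c\,\operatorname{dist}(a,\mathcal O)^2 .$$

By (1), every rule then satisfies $\|m^*\|^2-\|m(f)\|^2\ge 2c\operatorname{dist}(m(f),\mathcal O)^2$. This is a counterpart, for serial dictatorships, of the Friedgut–Kalai–Naor stability theorem for dictatorships [9]. The proof is in Appendix B.2.

Because $c$ does not depend on $K$, we can pass to positive temperature and to learning.

**Theorem 3.** *Fix $r,M$, $T\ge0$ and $\varepsilon>0$, and let $K=o(N)$. Under either training protocol, the Gibbs measure of the configurations with*
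$$\operatorname{dist}(m(\sigma),\mathcal O)>C(T+\sqrt\rho)+\varepsilon$$
*tends to zero in probability.*

The proof is in Appendix B.3. It makes no ansatz on the single-example magnetizations. At $T=0$, it follows that $M\ge C(1-r^2)/(r\delta)^2$ examples per archetype suffice to recover a whole hierarchical vector within distance $\delta$. This number does not depend on $K$ or on the presence of a teacher.

### 3.3 The depth of the hierarchy

Theorem 3 does not resolve magnetizations smaller than $T$. The neurons left over by the leading patterns might still be shared among arbitrarily many weakly retrieved ones. In the storing setting this does not happen.

**Theorem 4.** *Let $0<T\le1$ and $K\ge1$. If $\hat K$ is the number of non-zero components of any equilibrium state, then*
$$\Big|\hat K-\min\Big\{K,\frac{\log(1/T)}{\log(1/d)}\Big\}\Big|\le C .$$

The proof is in Appendix B.4. At any positive temperature, the number of patterns retrieved in parallel thus stays bounded however many are stored. All other magnetizations vanish exactly. On average, one further pattern appears each time the temperature is multiplied by $d$, which proves the estimate of [4] up to a bounded number of levels.

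**Remark 2.** For $K$ large, the missing components place the equilibrium state at distance at least $cT$ from $\mathcal O$. The dependence on $T$ in Theorem 3 is therefore optimal. We make no such claim for the dependence on $\rho$.

## 4 Conclusions

Up to dilution $1/2$, the Hebbian cost penalizes a state for the paradoxes it would produce as a voting rule. This singles out the hierarchical state among all configurations, for any number of patterns. Below $1/2$ the selection is uniformly stable and survives both kinds of learning. Thermal noise then truncates the stored hierarchy at a depth logarithmic in $1/T$.

Two problems remain open here. One is the ground state for $d>1/2$, where Definition 5 would assign negative probabilities. The other is the analogue of Theorem 4 at a fixed positive data-set entropy.

## Appendix A. Unequal dilutions and other cost functions

**Proposition 2.** *Let pattern $\mu$ have dilution $d_\mu\in(0,1/2]$ and weight $w_\mu\ge0$. Set $\omega_\mu=(1-d_\mu)/(1+d_\mu)$, and label the patterns so that $w_\mu\omega_\mu$ is non-increasing. Then $f^*$ maximizes $\sum_\mu w_\mu m_\mu(f)^2$. If all dilutions are equal, $f^*$ also maximizes $\sum_\mu|m_\mu(f)|^P$ for every $P\ge2$.*

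*Proof.* The proof of Proposition 1 works coordinate by coordinate, with $\lambda_\mu=(1+d_\mu)/3$. Apply it to the odd part of $\mathbb E[f\mid\xi_\mu,\mu\in B]$. For every set $B$ of patterns, this gives
$$\sum_{\mu\in B}\frac{m_\mu(f)^2}{\omega_\mu}\le1-\prod_{\mu\in B}d_\mu^2 .$$
For $f=f^*$ and $B=\{1,\dots,k\}$, the sum telescopes and equality holds. Summation by parts gives the first claim. For equal dilutions, these inequalities say that $(m_\mu(f)^2)$ is weakly majorized by $((m_\mu^*)^2)$. The second claim follows because $t^{P/2}$ is convex and increasing. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Both $b\cdot\tilde\eta$ and $b\cdot W$ are sums over $\mu$ of independent centered terms bounded by $2\|b_\mu\|/r$, where $b_\mu$ is the $\mu$-th block of $b$. For bounded $b$ they are therefore sub-Gaussian, uniformly in $K$. The empirical mean of a 1-Lipschitz function of either variable deviates from its expectation by a fixed amount with probability exponentially small in $N$. Balls and spheres of fixed radius in $\mathbb R^{KM}$ have nets of any fixed mesh with $e^{o(N)}$ points, so a union bound applies on such nets.

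The maximum of a seminorm on the unit sphere is at most $(1-\delta)^{-1}$ times its maximum on a $\delta$-net. Hence, in probability,
$$\max_\sigma\|n(\sigma)-Jm(\sigma)\|\le\max_{\|b\|=1}\frac1N\sum_i|b\cdot W_i|\le\sqrt\rho+o(1),$$
which is the first claim. Similarly, $\max_\sigma\|n(\sigma)\|\le\sqrt{1+\rho}+o(1)$.

A maximizer $\bar b$ of $F$ on $V$ has norm at most $2\sqrt{1+\rho}$, since $F(\bar b)\ge F(0)$. Take an $\varepsilon$-net, containing $\bar b$, of the ball of this radius in $V$. Let $F_N$ be the empirical version of $F$. With probability tending to one, $|F_N-F|\le\varepsilon^2$ on the net.

For $b\in V$,
$$-\frac{H(\sigma)}N=\frac1N\sum_i\sigma_i\,b\cdot\tilde\eta_i-\frac12\|b\|^2+\frac12\|n(\sigma)-b\|^2 .$$
For $T>0$, summing over $\sigma$ shows that $\mathcal Z_N\ge e^{NF_N(\bar b)/T}$. It also shows that, for $b$ in the net, the set $\{\|n(\sigma)-b\|\le\varepsilon\}$ has Gibbs measure at most $e^{N(F(b)-F(\bar b)+3\varepsilon^2)/T}$. Summing over the net points with $F(b)<F(\bar b)-4\varepsilon^2$ proves the second claim.

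For $T=0$, the same identity gives $F_N(\bar b)\le F_N(b)+\varepsilon^2/2$ whenever that set contains a minimizer of $H$, and the claim follows again. ∎

### B.2 Proof of Theorem 2

Let $h=m^*\cdot\xi$, and let $\ell$ be the index of the first non-zero entry of $\xi$. Then $\mathbb P(\ell=k)=m_k^*$. On $\{\xi\ne0\}$,
$$\operatorname{sign}h=f^*(\xi),\qquad (1-2d)d^{\ell-1}\le|h|\le d^{\ell-1}.\tag{4}$$
We will show that disobeying the hierarchy at any level produces a proportional amount of paradoxes.

**Lemma 2.** *Let $t>0$, let $a_j\in[0,t]$ be finitely many weights, and let $(X,Y,Z)=\sum_ja_j(x_j,y_j,z_j)$ for independent random rankings. Then*
$$\mathbb P(X>-t,\ Y>-t,\ Z\ge0)\ge c .$$

*Proof.* Scale to $t=1$. The covariance matrix of a random ranking has eigenvalues $p(1+\lambda)$, twice, and $p(1-2d)/3$. It is thus non-degenerate. By Lindeberg's theorem there are $\varepsilon,c_1>0$, depending only on $d$, such that
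$$\mathbb P(X,Y,Z>0)\ge c_1\quad\text{whenever}\quad 0<\max_ja_j\le\varepsilon\|a\| .$$
This settles the case $\|a\|\ge1/\varepsilon$.

Otherwise, at most $16/\varepsilon^4$ weights exceed $\varepsilon/4$. The corresponding rankings all equal $(0,0,0)$ with probability at least $d^{32/\varepsilon^4}$. Condition on this event. If the remaining weights have norm at least $1/4$, the preceding bound applies to them. If their norm is smaller, symmetry and Chebyshev's inequality give probability at least $1/2-2/16$. ∎

**Lemma 3.** *Let $a_1>\dots>a_K>0$, with $a\cdot x\ne0$ for all non-zero $x\in\{0,\pm1\}^K$. Put $f(x)=\operatorname{sign}(a\cdot x)$ and $\delta_k=\mathbb P(f\ne f^*\mid\ell=k)$. Then*
$$\Pi(f)\ge c\sum_kd^{2k-2}\delta_k .$$

*Proof.* We have $\delta_k=\mathbb P(\sum_{j>k}a_j\xi_j>a_k)$, which vanishes for $k\ge K-1$.

For $k\le K-2$, let $E_k$ be the event that the first $k-1$ rankings vanish and that the next three are $(1,1,-1)$, $(1,-1,1)$ and $(-1,1,1)$. These events are disjoint, and $\mathbb P(E_k)\ge cd^{2k-2}$.

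Put $t=a_{k+2}$, $\Delta=a_k-a_{k+1}$ and $(X,Y,Z)=\sum_{j>k+2}a_j(x_j,y_j,z_j)$. On $E_k$,
$$a\cdot\mathbf x\ge\Delta+t+X,\qquad a\cdot\mathbf y=\Delta+t+Y,\qquad a\cdot\mathbf z=-\Delta+t+Z .$$
So $f(\mathbf x)=f(\mathbf y)=f(\mathbf z)=1$ on the intersection of $E_k$ with the independent event
$$E_k'=\{X>-\Delta-t,\ \ Y>-\Delta-t,\ \ Z>\Delta-t\}.$$
It remains to show that $\mathbb P(E'_k)\ge c\delta_k$.

Consider the partial sums of $(X,Y,Z)$, starting with the empty sum. Let $\theta$ be the first time at which one coordinate exceeds $\Delta-t$ in absolute value. Then
$$\mathbb P(\theta<\infty)\ge\mathbb P(Z>\Delta-t)\ge\delta_k .$$
By symmetry, $\mathbb P(\theta<\infty,\ Z_\theta>\Delta-t)\ge\delta_k/6$. The steps have size at most $t$ in each coordinate, so $|X_\theta|,|Y_\theta|\le\Delta$. This also holds if $\theta$ is the initial time. Lemma 2, applied to the increments after $\theta$, now gives $\mathbb P(E_k')\ge c\delta_k$. ∎

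*Proof of Theorem 2.* By symmetry and continuity we may take $a$ and $f$ as in Lemma 3. Write $m=m(f)$ and $\Gamma=\|m^*\|^2-\|m\|^2$, which is non-negative by (2). By (4), Lemma 3 and (2),
$$m^*\cdot(m^*-m)=2\,\mathbb E[\,|h|\,;f\ne f^*]\le2\sum_kd^{2k-2}\delta_k\le C\,\Pi(f)\le C\,\Gamma .$$
Hence $\|m-m^*\|^2=2m^*\cdot(m^*-m)-\Gamma\le C\Gamma$. By (1),
$$\tfrac12\|m^*\|^2-F_0(a)=\tfrac12\Gamma+\tfrac12\|a-m\|^2\ge c\|a-m^*\|^2 .\qquad∎$$

### B.3 Proof of Theorem 3

For $a\in\mathbb R^K$, write $S=a\cdot\xi$ and $\mathcal B=\{\xi\ne0,\ |S|<|h|/2\}$. We use the elementary bound
$$\sum_{k\ge0}d^k\min\{1,s^2d^{-2k}\}\le Cs\qquad(s\ge0).$$
Since $\mathbb E[(S-h)^2\mid\ell=k]\le\|a-m^*\|^2$, Chebyshev's inequality and (4) give the first estimate in
$$\mathbb P(\mathcal B)\le C\|a-m^*\|,\qquad \mathbb E[e^{-|S|/T};\xi\ne0]\le C(T+\|a-m^*\|).\tag{5}$$
The second follows from the first, since $|S|\ge cd^{\ell-1}$ outside $\mathcal B$ and $e^{-y}\le\min\{1,y^{-2}\}$.

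**Proposition 3.** *For all $T\ge0$ and $b\in\mathbb R^{KM}$,*
$$F(b)\le F(Jm^*)+C(T^2+\rho)-c\operatorname{dist}(b,J\mathcal O)^2 .$$

*Proof.* By symmetry, assume that $Jm^*$ is a point of $J\mathcal O$ nearest to $b$. Put $u=b-Jm^*$ and $a=J^{\mathsf T}b$. Then $m^*$ is a point of $\mathcal O$ nearest to $a$, and $\|u\|^2=\|a-m^*\|^2+\|b-Ja\|^2$. By Theorem 2,
$$\mathbb E|S|-\tfrac12\|b\|^2\le\tfrac12\|m^*\|^2-c\|u\|^2 .\tag{6}$$

Write $b\cdot\tilde\eta=S+w+u\cdot W$, where $w=Jm^*\cdot W$. Given $\xi\neq0$, the variable $w$ is centered with variance at most $\rho d^{2\ell-2}$. As $g_T$ is 1-Lipschitz,
$$g_T(b\cdot\tilde\eta)\le g_T(S/2)+|S/2+w|+|u\cdot W| .$$
Use $g_T(s)\le|s|+Te^{-2|s|/T}$ on the first term and Cauchy–Schwarz on the other two. For $\xi\ne0$ this gives
$$\mathbb E[g_T(b\cdot\tilde\eta)\mid\xi]\le|S|+Te^{-|S|/T}+\min\Big\{\sqrt\rho,\frac{\rho d^{2\ell-2}}{|S|}\Big\}+\sqrt\rho\,\|u\| ,$$
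where the exponential term is absent if $T=0$. Outside $\mathcal B$ the minimum is at most $C\rho$. The event $\xi=0$ contributes $Td^K\log2$ to the expectation. Thus (5) and (6) give
$$F(b)\le Td^K\log2+\tfrac12\|m^*\|^2+C(T^2+\rho)+C(T+\sqrt\rho)\|u\|-c\|u\|^2 .$$
Jensen's inequality and $\mathbb E|h|=\|m^*\|^2$ give $F(Jm^*)\ge Td^K\log2+\frac12\|m^*\|^2$. Young's inequality absorbs the term linear in $\|u\|$. ∎

*Proof of Theorem 3.* Since $Jm^*\in V$, Proposition 3 shows that each point $b$ in the second part of Lemma 1 is within $C(T+\sqrt\rho+\varepsilon)$ of $J\mathcal O$. By the first part, the same holds for $Jm(\sigma)$, with a larger constant. The claim follows because $J$ is an isometry and $\varepsilon$ is arbitrary. ∎

### B.4 Proof of Theorem 4

Let $a$ maximize $F_T$, and assume by symmetry that $a_1\ge\dots\ge a_K\ge0$. Then $m^*$ is a point of $\mathcal O$ nearest to $a$, and Proposition 3 gives $\|a-m^*\|\le CT$. Hence $a_\mu>0$ whenever $m_\mu^*>CT$, which proves the lower bound on $\hat K$.

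Put $k_T=\lceil\log T/\log d\rceil$, so that $\sum_{\mu>k_T}a_\mu^2\le CT^2$. If the upper bound fails, there is a sequence of triples $(K,T,a)$ along which $D:=\hat K-k_T\to\infty$. All limits below are along this sequence or a subsequence.

Let $I$ consist of the last $\lfloor D^{1/4}\rfloor$ indices with $a_\mu>0$. On $I$ we have $a_\mu\le CTD^{-1/2}$, so
$$|I|\to\infty,\qquad\sum_{\mu\in I}a_\mu=o(T).\tag{7}$$
Also $\mathbb P(\xi=0)=d^K\le T$, so (5) yields
$$\mathbb E\,e^{-|S|/T}\le CT .\tag{8}$$

**Step 1: an effective potential for the small components.** For $B\subseteq I$, let $S_B=\sum_{\mu\notin B}a_\mu\xi_\mu$ and
$$\Psi_B(s)=T^{-2}\,\mathbb E\big[g_T(S_B+Ts)-g_T(S_B)\big]-\frac{s^2}{2p}.$$
Replace the components of $a$ in $B$ by $Tb$, where $b\in\mathbb R^B$. The resulting value of $F_T$ is a constant plus $T^2\,\mathbb E\Psi_B(b\cdot\xi_B)$. Therefore
$$b=a_B/T\ \text{ maximizes }\ b\mapsto\mathbb E\Psi_B(b\cdot\xi_B).\tag{9}$$

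The function $\Psi_B$ is even, vanishes at $0$, and satisfies
$$\Psi_B''(s)=T^{-1}\,\mathbb E\operatorname{sech}^2(S_B/T+s)-1/p .$$
In the strip $|\operatorname{Im}z|<1$, the function $\operatorname{sech}^2z$ and its derivative are bounded by $Ce^{-2|\operatorname{Re}z|}$. By (7) and (8), the functions $\Psi_B$ are thus holomorphic and locally uniformly bounded in this strip. For the same reason, $\Psi_B-\Psi_\emptyset\to0$ locally uniformly. By Montel's theorem we may assume that $\Psi_B\to\Psi$ locally uniformly, with the same limit for every choice of $B\subseteq I$.

We claim that $\Psi\not\equiv0$. Otherwise, fix $L>0$ and replace two components of $a$ in $I$ by $LT$. The new vector $a'$ satisfies $F_T(a')\ge F_T(a)-o(T^2)$. Proposition 3 then eventually gives $\operatorname{dist}(a',\mathcal O)\le CT$, with $C$ independent of $L$. But any two components of a point of $\mathcal O$ differ in modulus by a factor of at least $2$, so $\operatorname{dist}(a',\mathcal O)\ge LT/3$. This is impossible for large $L$. Hence
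$$\Psi(s)=\gamma s^{2k}+O(s^{2k+2})\quad\text{for some }k\ge1\text{ and }\gamma\ne0 .$$

**Step 2: eventually, the components in $I$ take fewer than $k$ distinct values.** Suppose not, and choose $B\subseteq I$ of size $k$ with distinct components. Relabel it as $\{1,\dots,k\}$. The function
$$A(u)=\mathbb E\,\Psi_B\Big(\sum_{i=1}^k\sqrt{u_i}\,\xi_i\Big)$$
is even in each square root. It is therefore holomorphic and symmetric on the polydisc $|u_i|<k^{-2}$. It converges locally uniformly to the function $A_\infty$ defined in the same way from $\Psi$. Set
$$\mathcal DA=\sum_{i=1}^k\frac{\partial_iA}{\prod_{j\ne i}(u_i-u_j)} .$$
This is an antisymmetric holomorphic function divided by the Vandermonde product, so it is holomorphic. It converges uniformly to $\mathcal DA_\infty$ on a torus with distinct radii. By the maximum principle, it also converges uniformly near the origin.

By (9), the gradient of $A$ vanishes at $u_i=(a_i/T)^2$. These numbers are positive and distinct, so $\mathcal DA$ vanishes there too. Since they tend to zero, $\mathcal DA_\infty(0)=0$.

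We now compute this value directly. The operator $\mathcal D$ lowers degrees by $k$, so only the term $\gamma\,\mathbb E(\sum_i\sqrt{u_i}\xi_i)^{2k}$ contributes. Let $P_j=\sum_iu_i^j$, and let $\kappa_{2k}$ be the cumulant of order $2k$ of $\xi_1$. By the moment–cumulant formula, this moment equals $\kappa_{2k}P_k$ plus a polynomial in $P_1,\dots,P_{k-1}$.

By Lagrange interpolation, $\sum_iu_i^{l}/\prod_{j\ne i}(u_i-u_j)$ equals $0$ for $0\le l<k-1$ and $1$ for $l=k-1$. Hence
$$\mathcal DA_\infty(0)=k\gamma\kappa_{2k}.$$

Since $d<p$, the characteristic function $d+p\cos t$ has only real zeros $\pm t_j$. By Hadamard's theorem it equals $\prod_j(1-t^2/t_j^2)$. The coefficient of $t^{2k}$ in its logarithm is $-k^{-1}\sum_jt_j^{-2k}\ne0$. So $\kappa_{2k}\ne0$, a contradiction.

**Step 3: many equal components lead to a Gaussian maximizer.** By Step 2 and (7), there are sets $B\subseteq I$ of size $\nu\to\infty$ on which $a_\mu$ is constant. Write this common value as $Ts/\sqrt{p\nu}$, with $s>0$. By (7), $s\sqrt\nu\to0$.

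Expand $\Psi_B(x)=\sum_{j\ge1}c_jx^{2j}$ near the origin, and put $\Lambda=\max_{j\le k}|c_j|s^{2j}$. As $c_k\to\gamma$, eventually $\Lambda\ge|\gamma|s^{2k}/2$. Thus, for $|sx|\le1/2$,
$$\Lambda^{-1}\Psi_B(sx)=Q_B(x)+O(s^2x^{2k+2}).$$
Here $Q_B$ is an even polynomial of degree at most $2k$, without constant term, whose largest coefficient has modulus one. Along a subsequence, $Q_B$ converges to a non-constant even polynomial $Q$.

Fix $y,v\ge0$. In (9), compare the maximizer with
$$b=s\big(y,\sqrt{v/(p\nu)},\dots,\sqrt{v/(p\nu)}\big).$$
For both vectors, all the arguments of $\Psi_B$ tend to zero uniformly. Convergence of moments in the central limit theorem gives
$$\mathbb E\,Q(y\xi_1+\sqrt v\,G)\le\mathbb E\,Q(G)\qquad\text{for all }y,v\ge0,\tag{10}$$
where $G$ is an independent standard Gaussian.

**Step 4: inequality (10) is impossible.** Expand $Q=\sum_jq_j\mathrm{He}_{2j}$ in Hermite polynomials, so that $\mathbb EQ(G)=q_0$. Let $j\ge1$ be the least index with $q_j\ne0$.

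We have $\mathbb E\,\mathrm{He}_{2l}(\sqrt vG)=(2l-1)!!\,(v-1)^l$. Taking $y=0$ and $v$ close to $1$ in (10) shows that $j$ is even and $q_j<0$.

Write $\phi=\mathrm{He}_{2j}$, so that $\phi(0)>0$, and let $x_0$ be its first positive critical point. The zeros of $\phi$ are real and simple, so $\phi(x_0)<0$. Following Sonin's classical argument [16], the Hermite equation gives
$$\big(2j\phi^2+(\phi')^2\big)'=2x(\phi')^2\ge0\qquad(x\ge0).$$
Hence $\phi(x_0)\le-\phi(0)$. Since $p>d$, it follows that $d\phi(0)+p\phi(x_0)<0$.

Finally, take $y=tx_0$ and $v=1-t^2$, and use the identity $\mathbb E\,\mathrm{He}_l(tx+\sqrt{1-t^2}\,G)=t^l\mathrm{He}_l(x)$. We obtain
$$\mathbb E\,Q(y\xi_1+\sqrt vG)-q_0=q_j\big[d\phi(0)+p\phi(x_0)\big]t^{2j}+O(t^{2j+2}).$$
This is positive for small $t>0$, contradicting (10). The upper bound follows. ∎

## References

1. E. Agliari, A. Alessandrelli, A. Barra, F. Ricci-Tersenghi, *Parallel learning by multitasking neural networks*, arXiv:2308.04106.
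2. E. Agliari, A. Barra, A. Galluzzi, F. Guerra, F. Moauro, *Multitasking associative networks*, Phys. Rev. Lett. 109 (2012) 268101.
3. E. Agliari, A. Barra, S. Bartolucci, A. Galluzzi, F. Guerra, F. Moauro, *Parallel processing in immune networks*, arXiv:1202.6326.
4. E. Agliari, A. Barra, A. Galluzzi, M. Isopi, *Multitasking network with fast noise*, arXiv:1304.4488.
5. S. Bartolucci, A. Annibale, *Associative networks with diluted patterns: dynamical analysis at low and medium load*, arXiv:1405.2454.
6. L. Albanese, A. Alessandrelli, A. Barra, E. N. M. Cirillo, *Serial vs parallel recall in the Blume-Every-Griffiths neural networks*, arXiv:2601.07777.
7. G. Kalai, *A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem*, Adv. Appl. Math. 29 (2002) 412–426.
8. N. Keller, *On the probability of a rational outcome for generalized social welfare functions on three alternatives*, arXiv:0905.4219.
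9. E. Friedgut, G. Kalai, A. Naor, *Boolean functions whose Fourier transform is concentrated on the first two levels*, Adv. Appl. Math. 29 (2002) 427–437.
10. E. Mossel, *A quantitative Arrow theorem*, arXiv:0903.2574.
11. M. Eisermann, *Arrovian juntas*, arXiv:math/0608270.
12. E. Mossel, O. Tamuz, *Complete characterization of functions satisfying the conditions of Arrow's theorem*, arXiv:0910.2465.
13. A. Havrilla, T. Tkocz, *Sharp Khinchin-type inequalities for symmetric discrete uniform random variables*, arXiv:1912.13345.
14. R. L. Plackett, *Limits of the ratio of mean range to standard deviation*, Biometrika 34 (1947) 120–122.
15. A. Bovier, V. Gayrard, P. Picco, *Gibbs states of the Hopfield model in the regime of perfect memory*, Probab. Theory Relat. Fields 100 (1994) 329–363.
16. G. Szegő, *Orthogonal Polynomials*, American Mathematical Society, Chapter VII.
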